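# Oja's Algorithm for Accretive Operators and Non-Reversible Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Borkar and Meyn proved that a normalized, noise-perturbed form of Oja's subspace algorithm is stable and consistent for i.i.d. data with a positive definite covariance matrix. They left open its extension to non-reversible Markov chains. We study the same recursion on a separable Hilbert space, for a mean operator $w$ that need not be symmetric or invertible.

For i.i.d. Hilbert–Schmidt samples with finite second moment and Robbins–Monro gains, the perturbed algorithm is almost surely bounded *if and only if* $w+w^T\ge0$. In that case, from every initial condition, it finds the dominant invariant subspaces belonging to eigenvalues of positive real part, up to the number of columns of the iterate. Convergence extends to dependent data under an averaging condition, a positivity condition, and a spectral condition met by every compact operator. As an application, dominant invariant subspaces (given a gap in the real parts of the eigenvalues) and the risk-sensitive cost of any finite irreducible chain are computed from one trajectory.

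*AMS Subject Classification:* 62L20, 60J22, 62H25, 37D10

*Key words:* Oja's algorithm, stochastic approximation, accretive operators, non-reversible Markov chains, risk-sensitive cost.

## 1 Introduction

Many operators whose leading eigenvectors are used in model reduction are not positive definite matrices. A non-reversible transition matrix may have complex eigenvalues and Jordan blocks. The covariance operator of infinite-dimensional data is compact, so its spectrum is not bounded away from zero.

Oja's subspace algorithm estimates $k$ leading directions of an operator $w$ by following the o.d.e.

$$\tfrac{d}{dt}m(t)=[I-m(t)m(t)^T]\,w\,m(t),\tag{1}$$

where $m(t)$ has $k$ columns. The global behavior of (1) is described in [5,21] for symmetric matrices, and by Tsuzuki and Ohki [20] for general square matrices.

Less is known about the stochastic recursion. Borkar and Meyn [4, Proposition 2.1] normalize the gain, add Gaussian noise, and obtain stability and consistency from each initial condition. Their proposition concerns i.i.d. vectors in $\mathbb R^N$ with positive definite covariance. They note an extension to Markov data, but the mean must be symmetrized, which confines their applications to reversible chains.

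The almost sure results of [13,15] and the finite-sample bounds of [1,6,8,10,11] also concern a symmetric mean matrix. They treat either a single vector or iterates that are orthonormalized at each step. The results below are asymptotic and do not replace those bounds.

This paper removes symmetry, definiteness and finite dimension from the theorem of [4]. The property that governs the algorithm is that $w$ be *accretive*, meaning $w+w^T\ge0$. Under an averaging assumption on the data, accretivity is necessary for stability of the perturbed recursion. It is also sufficient for i.i.d. Hilbert–Schmidt samples with finite second moment, and for other data under the supplementary conditions given below. The conclusion of [4] is strengthened as well: when $w$ has at least $k$ eigenvalues of positive real part, the columns become orthonormal.

Section 2 contains the main result and its proof. Sections 3, 4 and 5 apply it to principal components, non-reversible chains and the risk-sensitive cost. Two examples follow in Section 6, and Section 7 concludes.

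## 2 Stochastic Approximation & Accretive Operators

Let $H$ be a real separable Hilbert space and fix an integer $1\le k\le\dim H$. Let $\mathcal M$ be the space of linear maps $\mathbb R^k\to H$, with $|M|^2=\operatorname{trace}(M^TM)$. We write $\|\cdot\|$ for the operator norm and $s_j(M)$ for the $j$th largest singular value, with $s_0=\infty$ and $s_{k+1}=0$.

The data $\boldsymbol W=\{W(n)\}$ are random bounded operators on $H$, taking values in a separable set. From a deterministic $M(0)\in\mathcal M$, the algorithm is

$$
\begin{aligned}
M(n+1)-M(n)&=a(n)\big([I-M(n)M(n)^T]W(n)M(n)+\sigma(n)\xi(n+1)\big),\\
a(n)&=b(n)/(1+|M(n)|^2).
\end{aligned}\tag{2}
$$

The two algorithms of [4] correspond to $\sigma\equiv0$ and $\sigma\equiv1$.

**(A1)** The sequences $b(n)\ge0$ and $\sigma(n)\in[0,1]$ are deterministic, with $\sum b(n)=\infty$ and $\sum b(n)^2<\infty$. The $\xi(n)$ are i.i.d. centered Gaussian in $\mathcal M$ with injective covariance, and are independent of $\boldsymbol W$.

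The noise is called *persistent* if $b(n)\sigma(n)>0$ infinitely often. It may be arbitrarily small and arbitrarily rare.

Put $t_n=\sum_{j<n}b(j)$. For a sequence $\boldsymbol u$ and a point $\bar u$ in a Banach space, define

$$
\varepsilon_n=\sup\Big\{b(i)+\Big\|\sum_{j=i}^{i'}b(j)(u(j)-\bar u)\Big\|\Big\},\qquad
\kappa_n=\sup\sum_{j=i}^{i'}b(j)\|u(j)\|,
$$

with suprema over $n\le i\le i'$ such that $t_{i'}-t_i\le1$. We say that $\boldsymbol u$ *averages to* $\bar u$ if $\varepsilon_n\to0$ and $\lim\kappa_n<\infty$. This is a condition of Kushner–Clark type [12].

**(A2)** Almost surely, $\boldsymbol W$ averages to a deterministic bounded operator $w$.

The series $\sum b(n)\sigma(n)\xi(n+1)$ and $\sum b(n)\sigma(n)(|\xi(n+1)|-\mathsf E|\xi(1)|)$ converge a.s. Hence $u(n):=(W(n),\sigma(n)\xi(n+1))$ averages to $\bar u:=(w,0)$. From now on $\varepsilon_n$ and $\kappa_n$ refer to this sequence. They depend only on $\boldsymbol W$ and $\{\xi(j):j>n\}$.

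**(A3)** The set $\{\operatorname{Re}\lambda:\lambda\in\operatorname{spec}w\}$ has empty interior.

This holds for all matrices, and whenever $w-rI$ is compact for some real $r$.

A number $c>0$ outside this set is called a *cut*. Let $\Pi_c$ be the Riesz projection for the part of the spectrum in $\{\operatorname{Re}\lambda>c\}$, and let $E_c$ be its range. For a matrix, $E_c$ is the real invariant subspace of the eigenvalues to the right of $c$. By the spectral radius formula there are $\eta(c)>0$ and $C$ with

$$\|e^{-tw}\Pi_c\|\le Ce^{-ct},\qquad \|e^{tw}(I-\Pi_c)\|\le Ce^{(c-\eta(c))t},\qquad t\ge0.\tag{3}$$

The last assumption concerns positivity.

**(P)** The operator $w$ is accretive, and at least one of the following holds.

- **(P1)** $w+w^T\ge\eta_0I$ for some $\eta_0>0$.
- **(P2)** There is a filtration $\mathcal G_n\subset\sigma(\boldsymbol W)$, with $W(j)$ being $\mathcal G_n$-measurable for $j<n$, such that a.s. each $\mathsf E[W(n)\mid\mathcal G_n]$ is accretive and $\sum b(n)^2\,\mathsf E[\|W(n)\|^2\mid\mathcal G_n]<\infty$.

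**Proposition 2.1** *Assume (A1) and (A2). The following hold for each $M(0)$.*

(i) Stability: *Under (P), $\sup_n|M(n)|<\infty$ a.s.*

(ii) Convergence: *Assume (P), (A3) and persistent noise. Then a.s., for every cut $c$,*

$$\dim E_c\ge k\ \Longrightarrow\ (I-\Pi_c)M(n)\to0\ \text{ and }\ M(n)^TM(n)\to I,\tag{4}$$

$$\dim E_c\le k\ \Longrightarrow\ [I-M(n)M(n)^T]\,\Pi_c\to0.\tag{5}$$

(iii) Limit and rate: *In the setting of (ii), suppose that $\dim E_c=k$, and let $\gamma$ be the length of the maximal interval of cuts containing $c$. Suppose also that $\varepsilon_n=O(e^{-pt_n})$ a.s. for some $p>0$. Then $M(n)$ converges a.s. to an orthonormal basis $M(\infty)$ of $E_c$, and*

$$|M(n)-M(\infty)|=O(e^{-qt_n})\qquad\text{for every }q<\min\{p,\ \gamma/(1+k)\}.$$

(iv) Necessity: *If the noise is persistent and $w$ is not accretive, then $|M(n)|\to\infty$ with positive probability.*

**Corollary 2.2** *Assume (A1) with persistent noise. Let the $W(n)$ be i.i.d. Hilbert–Schmidt operators with $\mathsf E\|W(0)\|_{HS}^2<\infty$ and mean $w$. For any $M(0)$, the recursion (2) is a.s. bounded if and only if $w+w^T\ge0$. In that case (4) and (5) hold a.s.*

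To obtain the corollary, note that $\sum b(n)(W(n)-w)$ and $\sum b(n)(\|W(n)\|-\mathsf E\|W(0)\|)$ converge a.s., which gives (A2). The mean is compact, which gives (A3). If it is accretive, (P2) holds for the natural filtration.

The difficult part of the proposition is (ii). Classical results on the avoidance of traps [2,16,18] rely on a martingale structure of the noise, which (A2) does not supply. We instead fix the data and the future noise, and show that the trapped states form a null set. This principle is used by Muşat and Boumal [14] and by Qiu, Ma, Milzarek and Zhang [17], and the underlying cone argument goes back to Hadamard and Perron (see [9]).

The results of [14,17] exclude convergence to an unstable *point* in finite dimension. Here a trap may carry periodic orbits and need not be compact. The main new step is Lemma 2.5, which finds a dominant expanding direction on every trap using only the ranks of finitely many spectral projections of the iterate.

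The proof occupies the rest of this section. Constants $C$ may change from line to line.

### 2.1 *Tracking the o.d.e.*

Write (2) as $M(n+1)=M(n)+b(n)F(M(n))u(n)$, where

$$F(M)(W,\xi)=(1+|M|^2)^{-1}\big([I-MM^T]WM+\xi\big).$$

The first two derivatives of $F$ are bounded on $\mathcal M$. Let $\varphi_t$ be the flow of $F(\cdot)\bar u$. Let $\Phi_{n,n'}$ map the state at time $n$ to the state at time $n'$, for the given sequence $\boldsymbol u$.

**Lemma 2.3** *Given $T$ and $\kappa$, there is $C$ such that, if $\varepsilon_n\le1$, $\kappa_n\le\kappa$, $n'\ge n$ and $t:=t_{n'}-t_n\le T$, then*

$$|\Phi_{n,n'}(M)-\varphi_t(M)|+\|D\Phi_{n,n'}(M)-D\varphi_t(M)\|\le C\varepsilon_n(1+|M|).$$

**Proof** Put $x_j=\Phi_{n,j}(M)$ and $\bar x_j=\varphi_{t_j-t_n}(M)$. With sums over $n\le j<n'$,

$$
\begin{aligned}
x_{n'}-\bar x_{n'}={}&\sum b(j)[F(x_j)-F(\bar x_j)]u(j)+\sum b(j)F(\bar x_j)(u(j)-\bar u)\\
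&+\sum\int_{t_j}^{t_{j+1}}[F(\bar x_j)-F(\varphi_{s-t_n}(M))]\bar u\,ds .
\end{aligned}
$$

The sequence $F(\bar x_j)$ has norm and total variation at most $C(1+|M|)$. Summation by parts therefore bounds the second sum by $C\varepsilon_n(1+|M|)$. The third sum has the same bound because $b(j)\le\varepsilon_n$. Since $\sum b(j)\|u(j)\|\le(T+1)\kappa$, Gronwall's inequality gives the estimate for the states.

The derivatives $J_j=D\Phi_{n,j}(M)$ satisfy $J_{j+1}\delta=J_j\delta+b(j)DF(x_j)[J_j\delta]u(j)$. Apply the same decomposition with $\bar J_j=D\varphi_{t_j-t_n}(M)$. The only new term is $\sum b(j)(DF(x_j)-DF(\bar x_j))[\bar J_j\delta]u(j)$, which is controlled by the estimate for the states. ∎

By *blocks of length $T$* we mean times $n_0<n_1<\cdots$, where $n_{j+1}$ is the first index with $t_{n_{j+1}}-t_{n_j}\ge T$. The overshoot is at most $\varepsilon_{n_j}$.

### 2.2 *Stability*

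Let $S=I-M^TM$ and $V(M)=\operatorname{trace}(S^2)$, the Lyapunov function used for (1) in [20,21]. For any operator $W$,

$$DV(M)\big[(I-MM^T)WM\big]=-2\operatorname{trace}\big(S^2M^T(W+W^T)M\big).\tag{6}$$

Moreover, $1+V(M)$ is comparable to $(1+|M|)^4$.

Assume (P1), and let $x_i$ be the eigenvalues of $M^TM$. Along $\varphi_t$,

$$\tfrac d{dt}V\le-2\eta_0\frac{\sum x_i(x_i-1)^2}{1+\sum x_i}\le-C^{-1}V+C.$$

Hence $|\varphi_t(M)|\le|M|/4+C$ for all $t\ge T$, if $T$ is large. By Lemma 2.3, $|M(n_{j+1})|\le|M(n_j)|/2+C$ along all late blocks. The same lemma bounds the iterates within blocks.

Assume (P2). The function $U=\sqrt{1+V}$ is comparable to $1+|M|^2$ and has a bounded second derivative. Let $\mathcal F_n=\mathcal G_n\vee\sigma(\xi(1),\dots,\xi(n))$. By (6), the first-order term in the Taylor expansion of $U(M(n+1))$ has non-positive conditional mean. Therefore

$$\mathsf E[U(M(n+1))\mid\mathcal F_n]\le(1+\beta_n)U(M(n)),\qquad \beta_n=Cb(n)^2\big(1+\mathsf E[\|W(n)\|^2\mid\mathcal G_n]\big).$$

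As in [19], $U(M(n))/\prod_{j<n}(1+\beta_j)$ is a non-negative supermartingale. Since $\sum\beta_n<\infty$ a.s., this proves (i).

### 2.3 *Asymptotic ranks*

In Sections 2.3–2.6 the operator $w$ is accretive. Let $m(t)$ solve (1) with $m(0)=M$. Put $B=m^Twm$ and $S(t)=I-m^Tm$, and define the invertible matrix $K(t)$ by $\dot K=-KB$, $K(0)=I$. Differentiation verifies the following form of the Riccati solution of [20,21]:

$$m(t)=e^{tw}MK(t),\qquad S(t)=K(t)^TS(0)K(t).\tag{7}$$

Substituting into $I=S(t)+m(t)^Tm(t)$ gives

$$|K(t)^{-1}v|^2=v^TS(0)v+|e^{tw}Mv|^2,\qquad v\in\mathbb R^k.\tag{8}$$

Accretivity implies $|e^{tw}Mv|\ge|Mv|$, so $\|K(t)\|\le1$. Thus solutions exist for all $t\ge0$ and are uniformly bounded for $M$ in a bounded set. Restarting at time $s$ gives $\|K(s)^{-1}K(t)\|\le1$ for $s\le t$.

The normalized flow is a time change of (1):

$$\varphi_T(M)=m(\tau),\qquad T=\int_0^\tau(1+|m(s)|^2)\,ds.\tag{9}$$

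In particular $T/C\le\tau\le T$ on bounded sets.

**Lemma 2.4** *Fix a path on which $M(n)$ is bounded and $\boldsymbol u$ averages to $\bar u$. For each cut $c$ there is an integer $\rho(c)\le\min(k,\dim E_c)$ such that*

$$\liminf_n s_{\rho(c)}(\Pi_cM(n))\ge1,\qquad s_{\rho(c)+1}(\Pi_cM(n))\to0.$$

*If $\rho(c)=k$, the conclusion of (4) holds. If $\rho(c)=\dim E_c$, the conclusion of (5) holds.*

**Proof** Suppose $|M|\le R$ and $s_j(\Pi_cM)\ge\delta>0$. Take $v\neq0$ in a $j$-dimensional subspace on which $|\Pi_cMv|\ge\delta|v|$, and put $v_t=K(t)^{-1}v$. By (3), (7) and (8), as $t\to\infty$,

$$\frac{|\Pi_cm(t)v_t|}{|v_t|}\to1,\qquad\frac{|(I-\Pi_c)m(t)v_t|}{|v_t|}\to0,\qquad\frac{|S(t)v_t|}{|v_t|}\to0,\tag{10}$$

uniformly over such $M$ and $v$.

Suppose $\limsup s_j(\Pi_cM(n))>\delta$, where $0<\delta<\frac12$, and fix $0<\epsilon<\frac12$. By (9), (10) and Lemma 2.3, there is $T$ with the following property. If $n$ is large and $s_j(\Pi_cM(n))\ge\delta$, then $s_j(\Pi_cM(n'))\ge1-\epsilon$ whenever $T\le t_{n'}-t_n\le3T$. Iteration covers all later indices. So each singular value either tends to zero or has lower limit at least one, and this defines $\rho(c)$.

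The same argument shows that each late iterate is close to a point $m=m(t)$ at which (10) holds, to any prescribed accuracy, on a subspace of dimension $\rho(c)$. If $\rho(c)=k$, this gives the conclusion of (4). If $\rho(c)=\dim E_c$, each $x\in E_c$ equals $\Pi_cmv$ for some $v$ in that subspace with $|v|\le2|x|$. The conclusion of (5) then follows from

$$(I-mm^T)x=mSv-(I-mm^T)(I-\Pi_c)mv.\qquad∎$$

It remains to show that a.s. $\rho(c)=\min(k,\dim E_c)$ for all cuts. We first reduce failure to countably many cases.

For $c'>c$ we have $\Pi_{c'}=\Pi_{c'}\Pi_c$. Hence $\rho$ is non-increasing, and $\rho(c)=\dim E_c$ implies $\rho(c')=\dim E_{c'}$. By (A3) the cuts are open and dense in $(0,\infty)$, and $\Pi_c$ is locally constant on them. So failure at some cut implies

$$\nu:=\inf\{c:\rho(c)<k\}\ <\ \mu:=\sup\{c:\rho(c)<\dim E_c\}<\infty.$$

Choose rational cuts in the following order.

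1. Take $c_3\in(\nu,\mu)$ such that $\rho$ is constant on the cuts in $(\nu,c_3]$.
2. Take $c_1>\mu>c_2>c_3$ with $c_1-c_2<(c_3-\nu)/2$.
3. Take $c_4\in(\nu,c_3)$ and $c_5<\nu$ with $c_4-c_5<\min\{\eta(c_2),(c_3-\nu)/2\}$. If $\nu=0$, take $c_5=0$ instead, and omit every rank or singular value condition with index 5 below.

Write $\Pi_i,E_i,\rho_i$ for the objects attached to $c_i$. The $\rho_i$ are non-decreasing in $i$, and

$$\rho_1=\dim E_1,\qquad\rho_2<\dim E_2,\qquad\rho_3=\rho_4<k,\qquad\rho_5=k,\tag{11}$$

$$\alpha:=c_2-c_4\ >\ \alpha':=\max\{c_2-\eta(c_2)-c_5,\ c_1-c_3,\ 0\}.\tag{12}$$

Call such a list $(c_i,\rho_i)$ a *pattern*. There are countably many patterns. It therefore suffices to fix a pattern and integers $R,\kappa$, and to prove that

$$\mathsf P\big\{\rho(c_i)=\rho_i\text{ for all }i,\ \ \sup_n|M(n)|\le R,\ \ \lim_n\kappa_n<\kappa\big\}=0.\tag{13}$$

### 2.4 *A dominant direction on each trap*

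Define three sets, with the conditions imposed for all $i$:

$$
\begin{aligned}
\mathcal D&=\{M:|M|\le R+1,\ s_{\rho_i}(\Pi_iM)\ge\tfrac12,\ s_{\rho_i+1}(\Pi_iM)\le\tfrac14\},\\
\mathcal T&=\{M\in\mathcal D:\operatorname{rank}\Pi_iM=\rho_i\},\\
\mathcal N(\epsilon)&=\{M:|M|\le R,\ s_{\rho_i}(\Pi_iM)\ge\tfrac34,\ s_{\rho_i+1}(\Pi_iM)\le\epsilon\}.
\end{aligned}
$$

Let $L_M$ be the orthogonal projection of $\mathbb R^k$ onto the complement of the $\rho_4$ leading right singular vectors of $\Pi_4M$. Let $Q_M$ be the orthogonal projection of $E_2$ onto the complement of the $\rho_2$ leading left singular vectors of $\Pi_2M$. Put

$$\ell_M\delta=Q_M\Pi_2\,\delta\,L_M,\qquad\delta\in\mathcal M.$$

This is defined on $\mathcal D$, and also whenever the ranks equal $\rho_i$. By (11), $\ell_M$ is a non-zero projection of $\mathcal M$. The maps $L,Q,\ell$ are Lipschitz on $\mathcal D$, because spectral projections of self-adjoint operators are Lipschitz across a fixed spectral gap [7].

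We need two geometric facts. First, for small $\epsilon$, each $M\in\mathcal N(\epsilon)$ lies within $C\epsilon$ of a point $\bar M\in\mathcal T$. To see this, set

$$M^1=M-\Pi_4ML_M,\qquad\bar M=M^1-Q_{M^1}\Pi_2M^1.$$

Both corrections are $O(\epsilon)$. We have $\Pi_4\bar ML_M=0$ and $\operatorname{rank}\Pi_2\bar M\le\rho_2$. The other upper bounds on ranks follow from (11), and the lower bounds on singular values survive the perturbation.

Second, for $M\in\mathcal T$ we have $Q_M\Pi_2M=0$ and $\Pi_2ML_M=0$. Thus for $M,M'\in\mathcal T$,

$$\ell_M(M'-M)=(Q_M-Q_{M'})\,\Pi_2M'\,(L_M-L_{M'}).$$

Combining the two facts gives

$$|\ell_M(M'-M)|\le C(|M'-M|^2+\epsilon),\qquad M,M'\in\mathcal N(\epsilon).\tag{14}$$

**Lemma 2.5** *There are $T>0$, $\Gamma\ge2$ and a bounded function $A\ge4$ on $\mathcal T$ such that, for $M\in\mathcal T$ and $\delta\in\mathcal M$,*

$$|\ell_{\varphi_T(M)}D\varphi_T(M)\delta|\ge A|\ell_M\delta|,\qquad|D\varphi_T(M)\delta|\le\Gamma|\ell_M\delta|+\tfrac14A|\delta|.$$

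**Proof** Constants $C$ in this proof do not depend on time or on $M\in\mathcal T$.

*Linearization.* Let $\delta(t)$ solve the linearization of (1) along $m(t)$, with $\delta(0)=\delta$. Take any decomposition $\delta=\tilde\delta+MG_0$ with $G_0\in\mathbb R^{k\times k}$. Substitution shows that

$$\delta(t)=Y(t)+m(t)G(t),\qquad Y(t)=e^{tw}\tilde\delta K(t),\tag{15}$$

where

$$\dot G=-(G+G^T)B-Z,\qquad Z=Y^Twm+m^TwY,\qquad G(0)=G_0.$$

The matrix $G_+=G+G^T$ satisfies $\dot G_+=-G_+B-B^TG_+-Z-Z^T$. Its propagator is congruence by the contraction $K(s)^{-1}K(t)$. Integrating first for $G_+$ and then for $G$ gives

$$|G(t)|\le C(1+t)^2\big(|G_0|+\sup_{s\le t}|Y(s)|\big).$$

Differentiating (9) gives $D\varphi_T(M)\delta=\delta(\tau)+\tau'\dot m(\tau)$, with $|\tau'|\le C\int_0^\tau|\delta(s)|\,ds$. Hence

$$|D\varphi_T(M)\delta|\le C(1+\tau)^3\big(|G_0|+\sup_{s\le\tau}|Y(s)|\big).\tag{16}$$

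*Expansion.* Write $Q,L$ for the projections at $M$, and $Q',L'$ for those at $m(\tau)$. By (7) all ranks are preserved. Moreover, $e^{\tau w}$ maps the range of $\Pi_2M$ onto that of $\Pi_2m(\tau)$, and $K(\tau)$ maps the range of $L'$ onto that of $L$.

The projection $\ell_{m(\tau)}$ annihilates both $m(\tau)G$ and $\dot m=wm-mB$. Taking $G_0=0$ in (15), we obtain

$$\ell_{m(\tau)}D\varphi_T(M)\delta=Q'e^{\tau w}(\ell_M\delta)K(\tau)L'.$$

For $x$ in the range of $Q$, (3) gives

$$|Q'e^{\tau w}x|=\min_{v\in\mathbb R^k}|e^{\tau w}(x-\Pi_2Mv)|\ge C^{-1}e^{c_2\tau}|x|.$$

For $v$ in the range of $L$ we have $\Pi_4Mv=0$, so (3) and (8) give $|K(\tau)^{-1}v|\le Ce^{c_4\tau}|v|$. The first inequality of the lemma follows, with $A=C^{-1}e^{\alpha\tau}$.

*Domination.* Suppose $\ell_M\delta=0$. With ${}^+$ denoting the pseudo-inverse, choose

$$G_0=(\Pi_2M)^+\Pi_2\delta L+(\Pi_1M)^+\Pi_1\delta(I-L).$$

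Then $|G_0|\le C|\delta|$ and $\Pi_2\tilde\delta L=\ell_M\delta=0$. Also $\Pi_1\tilde\delta(I-L)=0$, because $\Pi_1M$ maps onto $E_1$. Consequently

$$Y(t)=e^{tw}(I-\Pi_2)\tilde\delta LK(t)+e^{tw}(I-\Pi_1)\tilde\delta(I-L)K(t).$$

By (3) and (7), $\|\Pi_iMK(t)\|=\|e^{-tw}\Pi_im(t)\|\le Ce^{-c_it}$.

- For $i=5$ this gives $\|K(t)\|\le Ce^{-c_5t}$, since $s_k(\Pi_5M)\ge\frac12$. If $c_5=0$, the same bound holds because $\|K(t)\|\le1$.
- For $i=3$ it gives $\|(I-L)K(t)\|\le Ce^{-c_3t}$, since $\rho_3=\rho_4$ makes the kernel of $\Pi_3M$ equal to the range of $L$.

Thus $|Y(t)|\le Ce^{\alpha't}|\delta|$.

For general $\delta$, apply this and (16) to $\delta-\ell_M\delta$:

$$|D\varphi_T(M)\delta|\le\|D\varphi_T(M)\|\,|\ell_M\delta|+C(1+\tau)^3e^{\alpha'\tau}|\delta|.$$

Since $\alpha>\alpha'\ge0$ and $\tau\ge T/C$, a large $T$ makes $A\ge4$ and the last coefficient at most $A/4$. Take $\Gamma=\max\{2,\sup_{\mathcal T}\|D\varphi_T\|\}$. ∎

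### 2.5 *Avoidance of traps*

Define the cone $\mathcal C_M=\{\delta:|\delta|\le\Gamma|\ell_M\delta|\}$. Let $d>0$ be small and set $\epsilon=d^2$. When $\varepsilon_n\le\epsilon$ and $\kappa_n\le\kappa$, let

$$\mathcal B_n=\{M:\Phi_{n,n'}(M)\in\mathcal N(\epsilon)\text{ for all }n'\ge n\}.$$

Otherwise let $\mathcal B_n=\emptyset$. This closed set is determined by $\boldsymbol W$ and $\{\xi(j):j>n\}$.

We claim that, for a sufficiently small deterministic $d$,

$$M,M'\in\mathcal B_n,\quad0<|M'-M|\le d\quad\Longrightarrow\quad M'-M\notin\mathcal C_M.\tag{17}$$

Suppose not. Follow both trajectories along blocks of length $T$ starting at $n$. Denote them by $M_j,M'_j$, and put $\Delta_j=M_j'-M_j$ and $\ell_j=\ell_{M_j}$. Choose $\bar M_j\in\mathcal T$ within $C\epsilon$ of $M_j$.

While $|\Delta_j|\le d$, Lemma 2.3 and integration of the derivative along the segment from $M_j$ to $M_j'$ give

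$$|M_{j+1}-\varphi_T(\bar M_j)|\le C\epsilon,\qquad|\Delta_{j+1}-D\varphi_T(\bar M_j)\Delta_j|\le Cd|\Delta_j|.$$

In particular $\varphi_T(\bar M_j)\in\mathcal D$. By Lemma 2.5 and the Lipschitz property of $\ell$, with $A=A(\bar M_j)$,

$$|\ell_{j+1}\Delta_{j+1}|\ge A|\ell_j\Delta_j|-Cd|\Delta_j|,\qquad|\Delta_{j+1}|\le\Gamma|\ell_j\Delta_j|+(\tfrac14A+Cd)|\Delta_j|.$$

Take $d$ so small that $Cd\,\Gamma\le1$. If $\Delta_j\in\mathcal C_{M_j}$, then

$$|\ell_{j+1}\Delta_{j+1}|\ge(A-1)|\ell_j\Delta_j|,\qquad|\Delta_{j+1}|\le\Gamma(\tfrac32+\tfrac14A)|\ell_j\Delta_j|\le\Gamma|\ell_{j+1}\Delta_{j+1}|.$$

So the difference stays in the cone, and $|\ell_j\Delta_j|$ at least triples in each block. There is therefore a first $j$ with $|\Delta_j|>d$. At that index $|\Delta_j|\le Cd$ and $\Delta_j\in\mathcal C_{M_j}$. By (14),

$$d<|\Delta_j|\le\Gamma|\ell_j\Delta_j|\le Cd^2.$$

This is false for small $d$, which proves (17).

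We now use standard facts about a Gaussian vector with injective covariance [3]. It has full support and a dense Cameron–Martin space. For each $e\neq0$ in that space, it is the sum of a non-degenerate normal multiple of $e$ and an independent vector. Hence a Borel set that meets each line parallel to $e$ at most once is null for every translate of every non-zero multiple of $\xi(n)$.

For $M\in\mathcal N(\epsilon)$, the map $\ell_M$ is a non-zero projection and $\Gamma\ge2$. So some Cameron–Martin vector $e$ satisfies $|e|<\Gamma|\ell_Me|$. This inequality persists on a relative neighborhood of $M$ of diameter at most $d$, and countably many such neighborhoods cover $\mathcal N(\epsilon)$. By (17), the part of $\mathcal B_n$ in any one of them meets each line parallel to the corresponding $e$ at most once.

Suppose $b(n-1)\sigma(n-1)>0$, and condition on $\boldsymbol W$ and on all $\xi(j)$ with $j\ne n$. Then $\mathcal B_n$ is fixed, and $M(n)$ is a translate of a non-zero multiple of $\xi(n)$. It follows that $\mathsf P\{M(n)\in\mathcal B_n\}=0$.

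On the event in (13), Lemma 2.4 gives $M(n)\in\mathcal B_n$ for all large $n$. Since the noise is persistent, that event is null. This proves (ii).

### 2.6 *Limit and rate*

Let $h(M)=|(I-\Pi_c)M|+|I-M^TM|$. By (ii), $h(M(n))\to0$.

Suppose $h(M)$ is small, and let $c''<c'$ be cuts in the interval containing $c$. Then $s_k(\Pi_cM)\ge\frac12$, so $\|K(t)\|\le Ce^{-c't}$, as in Lemma 2.5. From (3) and (7),

$$h(m(t))\le Ce^{-(c'-c'')t}h(M),\qquad|m(t)|^2\le k+\sqrt k\,h(M).$$

Fix $0<q<\min\{p,\gamma/(1+k)\}$, and take $c'-c''$ close to $\gamma$. By (9) there is $T$ such that $h(\varphi_t(M))\le e^{-qt}h(M)$ for $t\ge T$, whenever $h(M)$ is small. Along late blocks, Lemma 2.3 gives

$$h(M(n_{j+1}))\le e^{-q(t_{n_{j+1}}-t_{n_j})}h(M(n_j))+Ce^{-pt_{n_j}}.$$

Hence $h(M(n_j))=O(e^{-qt_{n_j}})$.

The polar factor of $\Pi_cM$ is an orthonormal basis of $E_c$. It is an equilibrium of (1) and lies within $Ch(M)$ of $M$. So during block $j$ the iterate moves by at most $C(h(M(n_j))+\varepsilon_{n_j})$. Summing over blocks proves (iii).

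### 2.7 *Necessity*

Let $x_0$ be a unit vector with $x_0^Twx_0=-2\zeta<0$. When $y:=M^Tx_0\ne0$, put

$$x=My/|y|^2,\qquad Z=M-xy^T.$$

Then $Zy=0$, $x_0^Tx=1$ and $Z^Tx_0=0$. Consider the region

$$|y|\ge R,\qquad|Z|\le1,\qquad|x-x_0|\le d,\tag{18}$$

with $R\ge1\ge d$.

Examine one step $M\mapsto M_+$ from this region at a time $j\ge n$, omitting the index. Put $v=b\|u\|\le C\varepsilon_n$, assumed small, and $B=M^TWM$. Then

$$M_+=M(I-aB)+O(v/|y|).$$

Since $ZB=ZZ^TWM$, we have $aZB=O(v/|y|)$. Also

$$B^Ty=|y|^2\big((x^TWx)y+Z^TW^Tx\big),\qquad a|y|^2=b|x|^{-2}\big(1+O(|y|^{-2})\big).$$

It follows that

$$y_+=\big(1-b\,x^TWx/|x|^2\big)y+O(v),\qquad M_+=xy_+^T+Z+O(v/|y|).$$

In particular $Zy_+=O(v)$, and so

$$|x_+-x|+|Z_+-Z|\le Cv/|y|,\tag{19}$$

$$\log|y_+|-\log|y|=-b\,x_0^TWx_0+O\big(v(d+R^{-1}+\varepsilon_n)\big).\tag{20}$$

Fix $\kappa$ with $\mathsf P\{\lim\kappa_n<\kappa\}>0$. Take $d$, $R^{-1}$ and $\epsilon$ small in terms of $\kappa$ and $\zeta$. On the event $\Omega_n=\{\varepsilon_n\le\epsilon,\ \kappa_n\le\kappa\}$, summing (20) gives

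$$\log|y(j)|\ge\log|y(n)|+\zeta(t_j-t_n)-1$$

up to and including the first exit from (18). By (19), the total variation of $x$ and $Z$ up to that time is at most $C\kappa/(R(1-e^{-\zeta}))$. Enlarge $R$ to make this less than $d/2$.

Thus on $\Omega_n$, a trajectory with $M(n)$ in the non-empty open set

$$\{|y|>eR,\ |Z|<\tfrac12,\ |x-x_0|<d/2\}$$

never leaves (18), and it diverges. Choose $n$ with $\mathsf P(\Omega_n)>0$ and $b(n-1)\sigma(n-1)>0$. Given $\boldsymbol W$ and all $\xi(j)$ with $j\neq n$, the event $\Omega_n$ is determined and $M(n)$ has full support. This proves (iv) and completes the proof of Proposition 2.1. ∎

## 3 Principal Components in Hilbert Space

Let $\boldsymbol X$ be a stationary process in $H$ with $\mathsf E|X(0)|^2<\infty$, and put $W(n)=X(n)X(n)^T$. The mean $w$ is compact, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots\ge0$.

**Corollary 3.1** *Assume (A1) and one of the following:*

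(a) *$\boldsymbol X$ is i.i.d., and $\sum_{j\ge n}b(j)^2\le Cb(n)$ for all $n$;*

(b) *$\boldsymbol X$ is ergodic, $b(n)$ is non-increasing, and $nb(n)$ is bounded.*

*Then (2) is a.s. bounded for each $M(0)$. If the noise is persistent, (4) and (5) hold a.s. If in addition $\lambda_k>0$, the columns become orthonormal and approach the span of the eigenvectors with eigenvalue at least $\lambda_k$.*

Case (a), with $H=\mathbb R^N$ and $w>0$, is the setting of [4, Proposition 2.1]. No further moment or gain condition is imposed.

**Proof** In both cases $r_n:=\sum_{j\ge n}b(j)^2=O(1/n)$. In case (a) this follows from $r_n-r_{n+1}\ge r_n^2/C^2$, which gives $r_{n+1}^{-1}-r_n^{-1}\ge C^{-2}$.

Let $\widetilde W(n)=W(n)\mathbf 1\{\|W(n)\|\le n\}$. By the Borel–Cantelli lemma, $\widetilde W(n)=W(n)$ for all large $n$, a.s. The bound on $r_n$ gives

$$\sum b(n)^2\,\mathsf E\|\widetilde W(n)\|^2\le C\,\mathsf E\|W(0)\|<\infty.\tag{21}$$

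So $\sum b(n)^2\|W(n)\|^2<\infty$ a.s. Each $W(n)$ is accretive, so (P2) holds with $\mathcal G_n=\sigma(\boldsymbol W)$. Compactness of $w$ gives (A3), and it remains to check (A2).

In case (a), the operator and Hilbert–Schmidt norms of $\widetilde W(n)$ agree, so (21) shows that $\sum b(n)(\widetilde W(n)-\mathsf E\widetilde W(n))$ converges a.s. The same holds with $\|\widetilde W(n)\|$ in place of $\widetilde W(n)$. Since $\mathsf E\widetilde W(n)\to w$, (A2) follows.

In case (b) we use summation by parts. If $b$ is non-increasing and $\|\sum_{j<i}z(j)\|\le\delta i$ for all $i\ge n$, then

$$\Big\|\sum_{j=i}^{i'}b(j)z(j)\Big\|\le\delta\Big(2i\,b(i)+\sum_{j=i}^{i'}b(j)\Big),\qquad n\le i\le i'.\tag{22}$$

By the ergodic theorem for integrable Hilbert-valued variables, this applies with any $\delta>0$, for large $n$, to $z(j)=W(j)-w$ and to $z(j)=\|W(j)\|-\mathsf E\|W(0)\|$. This gives (A2).

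The final assertion is (4) for a cut just below $\lambda_k$. ∎

## 4 Spectral Decomposition of a Non-Reversible Chain

Let $\boldsymbol X$ be an irreducible Markov chain on $\{1,\dots,N\}$ with transition matrix $P$ and invariant law $\pi$. The construction in [4] uses detailed balance to make $P$ self-adjoint. Proposition 2.1 lets us work with $P$ directly.

To cover the next section as well, fix a real function $f$ and $\theta\in\mathbb R$, and put $P_\theta(i,j)=e^{\theta f(i)}P(i,j)$. Order its eigenvalues $\lambda_1,\dots,\lambda_N$ by decreasing real part. Let $\hat\pi(n)$ be the empirical law of $X(0),\dots,X(n)$, and let $e_i$ be the coordinate vectors. Use

$$W(n)=rI+\frac{e^{\theta f(X(n))}}{\hat\pi_{X(n)}(n)}\,e_{X(n)}e_{X(n+1)}^T,\qquad r>\sqrt N\max_ie^{\theta f(i)}.\tag{23}$$

The denominator is positive, and no knowledge of $P$ is required.

**Corollary 4.1** *Run (2) with (23), under (A1) with $b(n)=g/(n+1)$ and persistent noise. Suppose $k<N$ and $\gamma:=\operatorname{Re}\lambda_k-\operatorname{Re}\lambda_{k+1}>0$. For each $M(0)$ and $X(0)$, the iterates converge a.s. to an orthonormal basis of the invariant subspace of $P_\theta$ for $\lambda_1,\dots,\lambda_k$, and*

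$$|M(n)-M(\infty)|=O(n^{-q})\qquad\text{for every }q<\min\{\tfrac12,\ g\gamma/(1+k)\}.$$

*The matrices $\widehat B(n)=n^{-1}\sum_{j<n}M(j)^T(W(j)-rI)M(j)$ converge a.s. to a matrix with eigenvalues $\lambda_1,\dots,\lambda_k$.*

**Proof** Put $w=rI+P_\theta$. Since $\|P\|\le\sqrt N$, (P1) holds.

Fix $0<\delta<\frac12$. By the law of the iterated logarithm for finite irreducible chains, the empirical frequencies of states and of transitions converge with error $O(n^{-\delta})$ a.s. Thus $W(n)$ is a.s. bounded, and $\sum_{j<n}(W(j)-w)=O(n^{1-\delta})$. Kronecker's lemma gives the same bound for $\sum_{j<n}\sigma(j)\xi(j+1)$.

By (22), (A2) holds and $\varepsilon_n=O(n^{-\delta})$. Since $t_n=g\log n+O(1)$, Proposition 2.1(iii) applies with $p=\delta/g$. Finally, $\widehat B(n)\to M(\infty)^TP_\theta M(\infty)$, which represents $P_\theta$ on the invariant subspace. ∎

## 5 Risk-Sensitive Cost

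For $k=1$ the gap condition of Corollary 4.1 is automatic when $N\ge2$. The Perron–Frobenius eigenvalue $\lambda_\theta$ of $P_\theta$ is simple and equals the spectral radius. Every other eigenvalue therefore has a strictly smaller real part, even for a periodic chain.

Let $h_\theta$ be the positive eigenvector of unit length. The constant vector lies between two positive multiples of $h_\theta$, so

$$\Lambda(\theta):=\lim_{n\to\infty}\frac1n\log\mathsf E\exp\Big(\theta\sum_{j<n}f(X(j))\Big)=\log\lambda_\theta.$$

For every irreducible chain on $N\ge2$ states, the algorithm of Corollary 4.1 with $k=1$ thus gives

$$M(n)\to\pm h_\theta,\qquad\log\widehat B(n)\to\Lambda(\theta)\qquad\text{a.s.}$$

## 6 Examples

### 6.1 *A positive spectrum does not ensure stability*

Assume (A1) with persistent noise, and take constant data

$$W(n)=rI+\begin{pmatrix}1&6\\0&2\end{pmatrix},\qquad r\ge0.$$

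Both eigenvalues are positive. The symmetric part has smallest eigenvalue $r-r_*$, where $r_*=(\sqrt{37}-3)/2$. For $r<r_*$, the algorithm diverges with positive probability from every initial condition. For $r\ge r_*$, including the endpoint, it is a.s. bounded and satisfies (4) and (5).

### 6.2 *A trap without equilibria*

Consider the walk on three states with $P(i,i+1)=p$ and $P(i,i-1)=1-p$, where indices are taken modulo 3 and $p\ne\frac12$. Take $k=1$ and $\theta=0$.

On the plane orthogonal to the constants, $P$ equals $-\frac12I$ plus a non-zero skew-symmetric map. The unit circle in this plane is therefore a periodic orbit of (1), so excluding convergence to unstable equilibria would not prove consistency. Corollary 4.1 applies with $\gamma=\frac32$. For $g\ge\frac23$, the error is $O(n^{-q})$ for every $q<\frac12$.

## 7 Conclusions

For i.i.d. Hilbert–Schmidt samples with finite second moment, accretivity of the mean is exactly the condition for stability of the perturbed algorithm of [4], and it also yields the convergence statements (4) and (5). The same pathwise argument covers dependent data under (A1)–(A3) and (P). For finite state spaces it provides the extension to non-reversible chains proposed in [4].

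The convergence proof uses persistent Gaussian noise, although its size and frequency may be arbitrarily small. We have not addressed finite-sample bounds, or operators whose spectra have real parts that fill an interval.

## References

[1] Z. Allen-Zhu and Y. Li. First efficient convergence for streaming k-PCA: a global, gap-free, and near-optimal rate. In *Proc. FOCS*, 2017.

[2] M. Benaïm. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*, pages 1–68. Springer, 1999.

[3] V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.

[4] V. Borkar and S. P. Meyn. Oja's algorithm for graph clustering, Markov spectral decomposition, and risk sensitive control. *Automatica*, 48(10):2512–2519, 2012.

[5] T. Chen, Y. Hua, and W.-Y. Yan. Global convergence of Oja's subspace algorithm for principal component extraction. *IEEE Trans. Neural Networks*, 9(1):58–67, 1998.

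[6] C.-N. Chou and M. B. Wang. ODE-inspired analysis for the biological version of Oja's rule in solving streaming PCA. In *Proc. COLT*, 2020. arXiv:1911.02363.

[7] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 7:1–46, 1970.

[8] A. Gu, S. Kumar, K. Tian, and C. Yang. Gap-free streaming PCA beyond rank-one updates: near-optimal rates and applications to differential privacy. arXiv:2609.26508, 2026.

[9] M. W. Hirsch, C. C. Pugh, and M. Shub. *Invariant Manifolds*. Springer, 1977.

[10] D. Huang, J. Niles-Weed, and R. Ward. Streaming k-PCA: efficient guarantees for Oja's algorithm, beyond rank-one updates. In *Proc. COLT*, 2021.

[11] S. Kumar and P. Sarkar. Streaming PCA for Markovian data. arXiv:2305.02456, 2023.

[12] H. J. Kushner and D. S. Clark. *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, 1978.

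[13] J.-M. Monnez and A. Skiredj. Widening the scope of an eigenvector stochastic approximation process and application to streaming PCA and related methods. *J. Multivariate Anal.*, 182, 2021.

[14] A.-A. Muşat and N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.

[15] E. Oja and J. Karhunen. On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix. *J. Math. Anal. Appl.*, 106(1):69–84, 1985.

[16] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 18(2):698–712, 1990.

[17] J. Qiu, B. Ma, A. Milzarek, and J. Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov–Perron framework. arXiv:2608.03001, 2026.

[18] O. Raimond and P. Tarrès. Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes. arXiv:2311.02978, 2023.

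[19] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pages 233–257. Academic Press, 1971.

[20] D. Tsuzuki and K. Ohki. Global convergence of Oja's component flow for general square matrices and its applications. arXiv:2510.00801, 2025.

[21] W.-Y. Yan, U. Helmke, and J. B. Moore. Global analysis of Oja's flow for neural networks. *IEEE Trans. Neural Networks*, 5(5):674–683, 1994.
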